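\documentclass[12pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\F{\mathbb{F}}
\newcommand\Rat{\mathbb{Q}}
\newcommand\Real{\mathbb{R}}
\newcommand\Int{\mathbb{Z}}
\newcommand\PPJ{\mathsf{PPJ}}
\newcommand\PPJI{\mathsf{PPJI}}
\newcommand\Ax{\mathsf{Ax}}
\newcommand\HTP{\mathsf{H10}}
\newcommand\pspace{\mathsf{PSPACE}}
\newcommand\ax[1]{\mathsf{(#1)}}
\newcommand\evid{\mathcal{E}}
\newcommand\system{\mathcal{S}}
\newcommand\Excl{\mathsf{Excl}}
\newcommand\In{\mathsf{In}}
\newcommand\val{\mathrm{val}}
\newcommand\out{\mathrm{out}}
\newcommand\lift[1]{\langle #1\rangle}

\title{Probabilistic Justification Logic with Independence\\
and Hilbert's Tenth Problem}
\author{Claude}
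\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We add an independence operator to probabilistic justification logic. With
rational thresholds and the maximal constant specification, satisfiability
becomes Turing equivalent to Hilbert's tenth problem over $\Rat$, which recent
preprints show to be undecidable. The lower bound survives the addition of any
sound probabilistic axioms with a bounded number of outermost operators. It
follows from a gap theorem for the length of derivations. If the axioms may use
real algebraic thresholds, then satisfiability of formulas with rational
thresholds is $\pspace$-complete.
\end{abstract}

\section{Introduction}

Probabilistic logics in the style of \cite{orm09} have formulas $P_{\geq s}A$,
which compare the probability of $A$ with a rational threshold $s$.
Justification logics \cite{art01} have formulas $t:A$, in which the term $t$
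records a reason for $A$. Constants stand for axioms and application stands for
modus ponens. The logic $\PPJ$ of Kokkinis, Ognjanovi\'c and Studer \cite{kos16}
nests the two constructions freely. Kokkinis \cite{kok17,kok18} proved that its
satisfiability problem is $\pspace$-complete, as it already is without
justifications. To find out what a term justifies, his algorithm unifies axiom
schemata. The probabilistic schemata have side conditions on their thresholds,
and these are collected into a linear system.

The language of $\PPJ$ has no operator for independence. Yet independence is the
assumption under which the reliabilities of two sources multiply, as they do in
Milnikel's logic of uncertain justifications \cite{mil14}. Without
justifications the operator is well understood. Doder and Ognjanovi\'c
\cite{do17} axiomatize probabilistic logics that contain it. Since probabilities
are real numbers, satisfiability reduces to the decidable theory of the real
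field; see \cite{iimm23} for the exact complexity of such languages.

In this paper we study the logic $\PPJI$, which is $\PPJ$ with an independence
operator and its two product axioms. We prove that its satisfiability problem is
Turing equivalent to Hilbert's tenth problem over $\Rat$. This equivalence is
unconditional. By the recent preprints \cite{oai26,bb26} it implies that
$\PPJI$ is undecidable, and that there is a single term $t$ for which the
validity of $t:A$ is undecidable. For thresholds in $\Rat(\pi)$, undecidability
of the logic follows already from a theorem of Denef \cite{den78}. The lower
bound holds for every finite axiomatization of classical logic. It also holds
after adding any sound probabilistic axioms with a bounded number of outermost
operators. Decidability can be restored by changing the numbers: if constants
justify the axioms with real algebraic thresholds too, then satisfiability of
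formulas with rational thresholds is $\pspace$-complete.

Product axioms clearly lead to polynomial side conditions. The difficulty is to
force a derivation to solve them. We use the maximal constant specification, as
\cite{kok17} does, so each constant justifies every axiom and a term fixes only
the shape of a derivation. A derivation of that shape could approximate an
irrational solution, or use an unrelated argument. We exclude all such
derivations by a lower bound on their size. From a polynomial we compute a
formula that has a short derivation if the polynomial has a rational zero. If it
has none, every derivation is longer by a factor that we may choose in advance.

Kuznets showed that a justification logic can be undecidable when a specially
designed constant specification selects individual axiom instances
\cite{kuz08}. No such selection is available here. Provability with a given
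proof shape, and with a given number of lines, is undecidable for first-order
calculi \cite{kp88,bus91}. Our formulas have no quantifiers. In the lower bound
we adapt two known devices, the greedy argument of fair division \cite{ds61} and
the lifting of formulas by selector variables \cite{bhp10}.

\section{A Probabilistic Logic with Independence}

Thresholds are taken from a subfield $\F$ of $\Real$ whose operations and order
are computable. The standard choice is $\F=\Rat$. By $\HTP(\F)$ we denote the
problem of deciding whether a polynomial over $\F$ in several variables has a
zero with coordinates in $\F$. Formulas are given by
\[
A ::= p \mid \lnot A \mid A\land A \mid P_{\geq s}A \mid (A\perp A),
\]
where $p$ is one of countably many letters and $s\in\F\cap[0,1]$. The
connectives $\lor$ and $\to$ are defined as usual. We write $P_{<s}A$ for
$\lnot P_{\geq s}A$, $P_{\leq s}A$ for $P_{\geq 1-s}\lnot A$, and $P_{=s}A$ for
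$P_{\geq s}A\land P_{\leq s}A$.

Table~\ref{tab:ax} lists the axiom schemata. All but the last two come from
\cite{orm09}. The choice of $\ax{P}$ is arbitrary and stays fixed.

\begin{table}[ht]
\centering
\renewcommand*{\arraystretch}{1.25}
\begin{tabular}{|c l|}
\hline
$\ax{P}$ & finitely many tautology schemata, complete with modus ponens\\
$\ax{PI}$ & $P_{\geq 0}A$\\
$\ax{WE}$ & $P_{\leq r}A\to P_{<s}A$, where $r<s$\\
$\ax{LE}$ & $P_{<s}A\to P_{\leq s}A$\\
$\ax{DIS}$ & $P_{\geq r}A\land P_{\geq s}B\land P_{\geq 1}\lnot(A\land B)\to
 P_{\geq\min(1,r+s)}(A\lor B)$\\
$\ax{UN}$ & $P_{\leq r}A\land P_{<s}B\to P_{<r+s}(A\lor B)$, where $r+s\leq 1$\\
$\ax{I1}$ & $(A\perp B)\land P_{\geq r}A\land P_{\geq s}B\to P_{\geq rs}(A\land B)$\\
$\ax{I2}$ & $(A\perp B)\land P_{\leq r}A\land P_{\leq s}B\to P_{\leq rs}(A\land B)$\\
\hline
\end{tabular}
\caption{\label{tab:ax}Axiom Schemata for Probability and Independence}
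\end{table}

\begin{definition}[Probabilistic Model]
\label{def:model}
A \emph{model} has a non-empty set of worlds. Each world $\omega$ carries a
truth assignment to the letters and a finitely additive, real-valued probability
measure $\mu_\omega$ on an algebra of subsets of some set $W_\omega$ of worlds.
Let $[A]$ be the set of worlds in $W_\omega$ where $A$ holds. We require these
sets to be measurable. The Boolean connectives are classical, and
\begin{align*}
\omega\models P_{\geq s}A &\iff \mu_\omega([A])\geq s,\\
\omega\models A\perp B &\iff
\mu_\omega([A]\cap[B])=\mu_\omega([A])\cdot\mu_\omega([B]).
\end{align*}
\end{definition}

\section{Adding Justifications}

Terms are given by $t::=c\mid x\mid(t\cdot t)\mid{!t}$, with constants $c$ and
variables $x$. We add the clause $t:A$ to the grammar of formulas, and we add
the axiom schema
\[
\ax{J}\qquad t:(A\to B)\to(t':A\to(t\cdot t'):B).
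\]
We also allow a set $\Ax$ of extra axioms. An \emph{axiom} is thus a member of
$\Ax$, or an instance of $\ax{J}$ or of a schema in Table~\ref{tab:ax}.

\begin{definition}[The Logic $\PPJI(\Ax)$]
\label{def:evid}
An \emph{evidence function} $\evid$ maps terms to sets of formulas so that
\begin{enumerate}[label=(\arabic*)]
\item if $A\to B\in\evid(t)$ and $A\in\evid(t')$, then $B\in\evid(t\cdot t')$;
\item for every constant $c$ and axiom $A$ we have $A\in\evid(c)$,
$c:A\in\evid(!c)$, ${!c}:c:A\in\evid(!!c)$, and so on.
\end{enumerate}
A model of $\PPJI(\Ax)$ is as in Definition~\ref{def:model}, except that each
world also carries an evidence function $\evid_\omega$, and
$\omega\models t:A$ iff $A\in\evid_\omega(t)$. A formula is \emph{satisfiable}
if it holds at some world of some model, and \emph{valid} if its negation is not
satisfiable. We write $\PPJI$ for $\PPJI(\emptyset)$.
\end{definition}

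For $\F=\Rat$ and $\Ax=\emptyset$, deleting $\perp$ gives the semantics of
$\PPJ$ in \cite{kok17}. Milnikel's product rule takes the following form in
$\PPJI$. If $E$ is $t:(A\to B)$ and $E'$ is $t':A$, then
$(E\perp E')\land P_{\geq r}E\land P_{\geq s}E'\to P_{\geq rs}((t\cdot t'):B)$
is valid.

A formula is \emph{prime} if it is neither a negation nor a conjunction.
Tautological consequence refers to arbitrary truth assignments to the primes.
The primes $P_{\geq s}A$ and $A\perp B$ are \emph{probabilistic}.

\begin{definition}[Admissible Axioms]
A formula has \emph{width at most $w$} if it is a Boolean combination of at most
$w$ probabilistic primes. Their arguments are unrestricted. The set $\Ax$ is
\emph{admissible} if its members are valid in $\PPJI(\Ax)$ and, for some $w$,
all have width at most $w$.
\end{definition}

The probabilistic axioms in Table~\ref{tab:ax} have width at most $4$. The empty
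set is admissible. So is the set of \emph{all} $\PPJI$-valid formulas of width
at most $w$, for any $w$.

A \emph{skeleton} is a term built from one constant by application. We regard it
as a binary tree and write $|t|$ for the number of its leaves.

\begin{lemma}
\label{lem:skeleton}
For a skeleton $t$, the formula $t:A$ is valid iff $A$ has a derivation from
axioms by modus ponens whose tree is $t$.
\end{lemma}

\begin{proof}
By induction on $t$, the formulas with such a derivation are those that the
least evidence function assigns to $t$. This function is contained in every
other one, and it occurs in a model with one world.
\end{proof}

A model is \emph{full} if at each world every term justifies every formula. Full
models are models of $\PPJI(\Ax)$ for every $\Ax$.

\section{Certificates of Unsolvability}
\label{sec:cert}

One can certify that a system of equations has no solution in a box by covering
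the box with smaller boxes and excluding each of them by interval arithmetic. We
will write a formula which says that such a certificate exists. A solution in
$\F$ refutes this formula quickly. In this section we show that, if there is no
solution in $\F$, a certificate can be faked against anyone who checks it at
only a few thresholds.

A \emph{system} $\system$ consists of a box $Q=\prod_{i=1}^d[a_i,b_i]$ with
rational $0<a_i<b_i$, and of equations of the forms
\[
x_i=c\quad(c\in\F,\ c>0),\qquad x_i+x_j=x_k,\qquad x_ix_j=x_kx_l .
\]
Its \emph{shape} is the list of equations with the constants $c$ left
unspecified. It is \emph{$\varepsilon$-small} if $Q\subseteq(0,\varepsilon)^d$
and both sides of each equation take values in $(0,\varepsilon)$ on $Q$. A
polynomial has \emph{format $D$} if it lies in $\F[z_1,\dots,z_D]$ and has
degree at most $D$.

\begin{lemma}
\label{lem:normal}
Assume $\sqrt2\notin\F$. From a polynomial $f$ of format $D$ and a rational
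$\varepsilon>0$ we can compute an $\varepsilon$-small system, whose shape
depends only on $D$, with the following property. If $f$ has a zero in $\F^D$,
then the system has a solution in $\F^d$ in the interior of $Q$. Otherwise it
has no solution in $\F^d\cap Q$.
\end{lemma}

\begin{proof}
We homogenize $f$ and use $\sqrt2$ to keep the denominator from vanishing
(compare the treatment of homogeneous equations in \cite[Chapter~7]{mat93}). Put
\[
g=\big(z_0^D f(z_1/z_0,\dots,z_D/z_0)\big)^2+\big(z_0-y'-(2y^2-1)^2\big)^2,
\]
where $z_0,y,y'$ range over $[0,1]$ and $z_1,\dots,z_D$ over $[-1,1]$. A zero of
$g$ over $\F$ in this box has $z_0\geq(2y^2-1)^2>0$, so it gives a zero of $f$.
Conversely, a zero of $f$ gives an interior zero of $g$: take a small rational
$z_0>0$ and then a rational $y$ close enough to $1/\sqrt2$.

Change the variables affinely so that the box becomes $[1,2]^{D+3}$. Write
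$g=g^+-g^-$, where every monomial of degree at most $2D+8$ has a positive
coefficient in both $g^+$ and $g^-$. Introduce variables for the number $1$, for
the coefficients, and for the intermediate results of evaluating $g^+$ and
$g^-$, with one common variable for the two final results. A multiplication is
written $x_ix_j=x_kx_l$, where $x_l$ is the variable for $1$. All these results
are positive and monotone on $[1,2]^{D+3}$, so we can compute intervals
$[a_i,b_i]$ with $a_i>0$ whose interiors contain their ranges.

Multiplying the constants and the box by a rational $\lambda>0$ multiplies the
solutions by $\lambda$. For small $\lambda$ the system is $\varepsilon$-small.
\end{proof}

Fix a rational $\varepsilon\in(0,1)$, an $\varepsilon$-small system $\system$
and an integer $k\geq1$.

\medskip\noindent\textbf{Units and Wires.}
The letters of the certificate are divided into \emph{units}. A \emph{register}
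is a single letter $X$, and its output is $X$. A \emph{sum gate} is a pair of
letters $X,X'$ with output $X\lor X'$. A \emph{product gate} is such a pair with
output $X\land X'$. The \emph{events} of a unit $u$ are its letters and its
output $\out(u)$. A \emph{wire} is an expression $E\prec E'$, where $E$ and $E'$
are events of different units. It is read as ``$E$ is less probable than $E'$''.
In this section a wire is only a symbol.

\medskip\noindent\textbf{The Tree.}
Put $H_0=0$. For $i=1,\dots,d$ let $M_i=2(2^dk2^{H_{i-1}}+2d)$, let $h_i$ be
least with $(4/3)^{h_i}>2M_i$, and put $H_i=H_{i-1}+h_i$. We use the complete
binary tree of height $H_d$, with leaves at height $0$. It has $n=2^{H_d}$
leaves. Since $2^{h_i}\leq2(2M_i)^3$,
\begin{equation}
\label{eq:poly}
\text{for fixed $d$, the number $n$ is bounded by a polynomial in $k$.}
\end{equation}
Each node $v$ has a \emph{frame} of registers $L_1,R_1,\dots,L_d,R_d$, which
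describe the endpoints of a box. It also has a formula $\Excl_v$, which says
that this box is excluded. The root has $2d$ distinct registers as its frame.

A node $v$ whose height lies in $(H_{i-1},H_i]$ \emph{splits coordinate $i$}.
For $j=0,1$, its child $v_j$ has the frame of $v$ with $L_i,R_i$ replaced by new
registers $L^j,R^j$. We put
\[
\Excl_v=\bigvee_{j=0,1}\Big(\Excl_{v_j}\land L^j\prec L_i\land
\big(R_i\prec R^j\lor(\Excl_{v_{1-j}}\land L^{1-j}\prec R^j\land
R_i\prec R^{1-j})\big)\Big).
\]

For a leaf $v$, the formula $\Excl_v$ is a disjunction of \emph{tests}, one for
each equation and each ordering $(g,g')$ of its two sides. The test has two new
units, $u$ for $g$ and $u'$ for $g'$, chosen as follows.
\begin{center}
\begin{tabular}{l l l}
side & unit & condition\\
\hline
$c$ & register $X$ & $P_{=c}X$\\
$x_i$ & register $X$, standing for $x_i$ & none\\
$x_i+x_j$ & sum gate $X,X'$, standing for $x_i,x_j$ & $P_{\geq1}\lnot(X\land X')$\\
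$x_ix_j$ & product gate $X,X'$, standing for $x_i,x_j$ & $X\perp X'$
\end{tabular}
\end{center}
The test is the conjunction of the conditions of $u$ and $u'$, the wire
$R_i\prec X$ for each letter $X$ of $u$ that stands for $x_i$, the wire
$X\prec L_i$ for each letter $X$ of $u'$ that stands for $x_i$, and the wire
$\out(u)\prec\out(u')$. Finally, using the frame of the root, we put
\[
\Phi=\Excl_{\mathrm{root}}\land\bigwedge_{i=1}^d
(P_{\leq a_i}L_i\land P_{\geq b_i}R_i).
\]

\noindent\textbf{Faking a Certificate.}
A \emph{numerical assignment} gives each event $E$ a value
$\val(E)\in(0,\varepsilon)$. The output of a gate must get the sum or the
product of the values of its letters, and a register for a constant must get
that constant. Suppose that every wire $e$ has a finite set $T_e\subseteq\F$. We
say that $e=(E\prec E')$ holds \emph{loosely} if there is no $\tau\in T_e$ with
$\val(E')\leq\tau\leq\val(E)$. We count the conditions of units as true and
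extend this notion to the formulas $\Excl_v$ through $\land$ and $\lor$.

\begin{lemma}
\label{lem:fake}
Assume that $\system$ has no solution in $\F^d\cap Q$ and that
$\sum_e|T_e|\leq kn$. Then $\Excl_{\mathrm{root}}$ holds loosely under a
numerical assignment that gives the frame of the root the values
$a_1,b_1,\dots,a_d,b_d$.
\end{lemma}

\begin{proof}
Call a box \emph{$v$-good} if $\Excl_v$ holds loosely under some numerical
assignment that gives the frame of $v$ the endpoints of the box. Loose truth of
a wire is an open condition. So a $v$-good box stays $v$-good if its endpoints
move slightly. This has the following consequence.
\begin{itemize}
\item[$(*)$] Let $v$ split coordinate $i$, and consider boxes that differ only
in their $i$-th sides. A box is $v$-good if it is contained in a box that is
good for one child, or in the union of a $v_0$-good box and a $v_1$-good box.
\end{itemize}
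Indeed, enlarge the $i$-th sides of the covering boxes slightly. Then the wires
in one alternative of $\Excl_v$ are true strict inequalities. The assignments
for the two children can be combined, since they share only frame registers for
the other coordinates.

The \emph{weight} of $v$ is the sum of $|T_e|$ over the distinct wires of
$\Excl_v$. Let $T_v$ be the union of these sets together with all $a_i$ and
$b_i$. Let $T\subseteq\F$ consist of $T_{\mathrm{root}}$ and the midpoints of
all pairs of its elements. No point of the finite set $T^d\cap Q$ solves
$\system$. Hence, for a small enough $\delta>0$, every $\tau\in T^d\cap Q$ has a
test $(g,g')$ with
\begin{equation}
\label{eq:test}
g(\tau_1+2\delta,\dots,\tau_d+2\delta)<g'(\tau_1-2\delta,\dots,\tau_d-2\delta).
\end{equation}
We also take $\delta$ so small that all arguments and values in \eqref{eq:test}
lie in $(0,\varepsilon)$ and distinct elements of $T$ are more than $2\delta$
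apart.

A closed subinterval of $[a_i,b_i]$ is \emph{$v$-fine} if it avoids $T_v$ or has
length at most $\delta$. It is then fine for all descendants of $v$. Cutting at
the points $\tau\pm\delta/2$ with $\tau\in T_v$ divides $[a_i,b_i]$ into
$v$-fine intervals with at most $2|T_v|$ cuts.

We prove the following by induction on $i$. The case $i=d$ is the lemma.
\begin{quote}
If $v$ has height $H_i$ and weight at most $2^{d-i}k2^{H_i}$, then every box
whose first $i$ sides are those of $Q$ and whose other sides are $v$-fine is
$v$-good.
\end{quote}

Let $i=0$, so that $v$ is a leaf. If the $j$-th side meets $T_v$, let $\tau_j$
be a common point. The side is then contained in
$(\tau_j-2\delta,\tau_j+2\delta)$. Otherwise the side lies in the gap between
two consecutive elements of $T_v$, and we let $\tau_j$ be the midpoint of this
gap. The numbers $\tau_j\pm2\delta$ then lie in the gap as well. We have
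$\tau\in T^d\cap Q$, so some test satisfies \eqref{eq:test}. Give its letters
that stand for $x_j$ the value $\tau_j+2\delta$ in $u$ and the value
$\tau_j-2\delta$ in $u'$. All wires of the test hold loosely.

Let $i>0$. We keep the sides of the given box fixed, except for the $i$-th. For
a node $v'$ in the subtree of $v$, of height at least $H_{i-1}$, let
$\kappa(v')$ be the least number of cuts that divide $[a_i,b_i]$ into sides of
$v'$-good boxes. It may be $\infty$. We have to show $\kappa(v)=0$. At least
half of the $2^{h_i}$ descendants at height $H_{i-1}$ have weight at most
$2^{d-i+1}k2^{H_{i-1}}$. For these the induction hypothesis gives
$\kappa(v')\leq2|T_{v'}|\leq M_i$.

Let $\kappa$ belong to a node above height $H_{i-1}$, and let
$\kappa_0,\kappa_1$ belong to its children. We claim that
\begin{equation}
\label{eq:cuts}
\kappa\leq\min\{\kappa_0,\ \kappa_1,\ (\kappa_0+\kappa_1)/3\}.
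\end{equation}
The first two bounds follow from $(*)$. For the third, fix optimal divisions for
the children and proceed from left to right. From the current point $y$, use the
child whose next cut after $y$ is further away and move to that cut. Then move
to the next cut of the other child strictly beyond it, say $y'$. If a cut does
not exist, stop at $y'=b_i$. By $(*)$ the interval $[y,y']$ gives a good box. If
$y'<b_i$, then $(y,y']$ contains at least one cut of the first child and at
least two cuts of the second. This proves \eqref{eq:cuts}.

Suppose that $\kappa(v)\geq1$. By \eqref{eq:cuts} all $\kappa(v')$ are at least
$1$, and
\[
\frac1\kappa\geq\frac23\Big(\frac1{\kappa_0}+\frac1{\kappa_1}\Big).
\]
To see this, assume $\kappa_0\leq\kappa_1$. If $\kappa_1\geq2\kappa_0$, use the
first bound. Otherwise $(\kappa_0+\kappa_1)(1/\kappa_0+1/\kappa_1)\leq9/2$, and
the third bound applies. Iterating over the $h_i$ levels gives
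$1\geq1/\kappa(v)\geq(2/3)^{h_i}2^{h_i-1}/M_i>1$, a contradiction.
\end{proof}

\section{Short and Long Derivations}

We now turn the wires into formulas. Axioms may mention arbitrary events, but we
arrange that a small set of axioms can in effect do no more than check wires at
a few thresholds. Each wire becomes a long chain, in which an error can be
hidden at a random place. Each unit gets many copies, of which only one is in
use. An event that involves distant parts of the certificate will then almost
always involve an unused copy, whose probability we are free to choose.

Fix $D$, $w\geq1$ and $m\geq2$. Put $k=m^3$ and $\ell=(w+1)m$. Let $\system$ be
a system from Lemma~\ref{lem:normal} for format $D$, and let $\Phi$ and $n$ be
as in Section~\ref{sec:cert}. Constants in the $O$-notation depend only on $D$,
$w$ and $\ax{P}$.

\medskip\noindent\textbf{Chains.}
For each wire $E\prec E'$ take new registers $Y_1,\dots,Y_{2\ell-1}$, called its
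\emph{inner} registers. Put $Y_0=E$ and $Y_{2\ell}=E'$. From now on the wire
stands for the conjunction, over odd $j<2\ell$, of the \emph{links}
\[
P_{\geq1}\lnot(Y_{j-1}\land Y_j)\land P_{<\varepsilon}(Y_{j-1}\lor Y_j)\land
P_{\geq\varepsilon}(Y_{j+1}\lor Y_j).
\]

\noindent\textbf{Copies.}
Every unit $u$ gets a set $W(u)$ of $m$ new letters. We call these letters
\emph{selectors}, and we call $W(u)$ the \emph{window} of $u$. The units of
Section~\ref{sec:cert} get pairwise disjoint windows. For a wire from $u$ to
$u'$, list distinct selectors $z_1,\dots,z_{2\ell+m}$ so that the first $m$ form
$W(u)$, the last $m$ form $W(u')$, and the rest are used for this wire only. The
window of its inner register $Y_j$ is $\{z_{j+1},\dots,z_{j+m}\}$.

For each truth assignment to $W(u)$ we make a copy of $u$ with new letters. If
$\sigma$ is a truth assignment to the windows of all units that occur in a
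formula $C$, then $C^\sigma$ is obtained by replacing each unit with the copy
that $\sigma$ selects.

Fix a linear order of the selectors. For a probabilistic prime $C$ over the
units, let $W(C)$ be the union of the windows of its units. For an assignment
$\sigma$ to an initial segment of $W(C)$ define
\[
\lift{C}_\sigma=
\begin{cases}
C^\sigma&\text{if $\sigma$ is defined on all of $W(C)$,}\\
(z\land\lift{C}_{\sigma1})\lor(\lnot z\land\lift{C}_{\sigma0})
&\text{if $z$ is the next selector in $W(C)$.}
\end{cases}
\]
Put $\lift C=\lift C_\emptyset$, and let $\lift\cdot$ commute with $\lnot$ and
$\land$. When the selectors have the values $\sigma$, the formulas $\lift\Phi$
and $\Phi^\sigma$ have the same truth value. The formula that we want to derive
is $\lnot\lift\Phi$.

\begin{lemma}
\label{lem:short}
From $D$, $w$ and $m$ we can compute a skeleton $t$ with $|t|=O(nm2^m)$ and the
following property. If $\system$ has a solution in $\F^d$ in the interior of
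$Q$, then $\lnot\lift\Phi$ has a derivation with tree $t$ from the axioms of
Table~\ref{tab:ax}.
\end{lemma}

\begin{proof}
A \emph{step} infers $B$ from $B_1,\dots,B_r$, where $B_1\to(\cdots(B_r\to B))$
is an instance of a tautology of size $O(1)$. Each such tautology has a fixed
derivation from $\ax{P}$. So a step adds $O(1)$ leaves to a derivation tree, and
it suffices to describe a tree of $O(nm2^m)$ steps and axioms. This tree, and
the tautologies and schemata used in it, will depend only on $D$, $w$ and $m$.
Let $\theta$ be the solution. We first derive $\lnot\Phi$.

For a wire and any $s\in\F\cap(0,\varepsilon)$ we can derive
\begin{equation}
\label{eq:wire}
(E\prec E')\to\lnot(P_{\geq s}E\land P_{\leq s}E')
\end{equation}
with one step per link. Indeed, assume a link and $P_{\geq s}Y_{j-1}$. Then
$\ax{DIS}$ gives $P_{<\varepsilon-s}Y_j$, and $\ax{UN}$ gives
$\lnot P_{\leq s}Y_{j+1}$. By $\ax{LE}$ we get $P_{\geq s}Y_{j+1}$ and can
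continue with the next link.

For a node $v$ let $\In_v=\bigwedge_i(P_{\leq\theta_i}L_i\land
P_{\geq\theta_i}R_i)$, using the frame of $v$. We derive
$\In_v\to\lnot\Excl_v$ in one step. Its premises are the corresponding formulas
for the children, each used once, and $O(1)$ axioms and instances of
\eqref{eq:wire}.

Let $v$ be a leaf, and assume $\In_v$ and a test $(g,g')$. Put
$s=g(\theta)=g'(\theta)$. For a letter $X$ that stands for $x_i$, formula
\eqref{eq:wire} and $\ax{LE}$ give $P_{\geq\theta_i}X$ if $X$ belongs to $u$.
They give $P_{<\theta_i}X$ and $P_{\leq\theta_i}X$ if $X$ belongs to $u'$. Using
the condition of $u$, with $\ax{DIS}$ or $\ax{I1}$ if $u$ is a gate, we get
$P_{\geq s}\out(u)$. Similarly we get $P_{\leq s}\out(u')$, with $\ax{UN}$ and
$\ax{LE}$ for a sum gate and $\ax{I2}$ for a product gate. By \eqref{eq:wire}
this contradicts the last wire of the test.

Let $v$ split coordinate $i$, and assume $\In_v$ and the disjunct $j$ of
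$\Excl_v$. From $L^j\prec L_i$ we get $P_{\leq\theta_i}L^j$. The formula for
$v_j$ then gives $P_{<\theta_i}R^j$, and hence $P_{\leq\theta_i}R^j$. This
refutes $R_i\prec R^j$. In the remaining alternative the two wires give
$P_{\leq\theta_i}L^{1-j}$ and $P_{\geq\theta_i}R^{1-j}$, which contradicts the
formula for $v_{1-j}$.

Since $a_i<\theta_i<b_i$, the axioms $\ax{WE}$ and $\ax{LE}$ give
$\Phi\to\In_{\mathrm{root}}$. We have derived $\lnot\Phi$ with
$O(n\ell)=O(nm)$ steps and axioms.

Now apply $\lift\cdot$ to the whole tree. Steps remain steps. It remains to
derive $\lift C$ for each probabilistic axiom $C$ that we used. Such an axiom
mentions one unit, or two units that are adjacent on a chain. So the union $W$
of their windows has at most $m+1$ elements. For an assignment $\sigma$ to an
initial segment of $W$, let $C_\sigma$ result from $C$ by replacing each of its
at most four primes $B$ with $\lift B_\sigma$, where $\sigma$ is restricted to
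$W(B)$. If $\sigma$ is total, then $C_\sigma=C^\sigma$ is an instance of the
same schema as $C$. Otherwise $C_\sigma$ follows from $C_{\sigma0}$ and
$C_{\sigma1}$ in one step. Thus $\lift C=C_\emptyset$ takes $O(2^m)$ steps and
axioms.
\end{proof}

For the converse we use a finite set $\Omega$ of worlds. For each letter of each
copy of a unit, $\Omega$ has a world where only this letter is true. For each
copy of a product gate it has a third world, where exactly the two letters of
that copy are true. The size of $\Omega$ depends only on $D$, $w$ and $m$. So we
may put
\begin{equation}
\label{eq:param}
N=m^2n2^m\qquad\text{and}\qquad\varepsilon=\frac1{4wN|\Omega|^2}.
\end{equation}

\begin{lemma}
\label{lem:long}
Let $N$ and $\varepsilon$ be as in \eqref{eq:param}, and assume
$w/m+wm^2n2^{-m}<1$. Assume that $\system$ has no solution in $\F^d\cap Q$. Let
$\Gamma$ be a set of at most $N$ formulas of width at most $w$ that hold at all
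worlds of all full models. Then some truth assignment to the primes satisfies
$\Gamma$ and $\lift\Phi$.
\end{lemma}

\begin{proof}
Give each world of $\Omega$ the measure concentrated on itself, and let every
term justify every formula there. Each formula $B$ now defines a set
$[B]\subseteq\Omega$. A probability distribution $\mu$ on $\Omega$ gives truth
values to all probabilistic primes. These values satisfy $\Gamma$, since we
obtain a full model by adding a world whose measure is $\mu$. Let $\Pi$ be the
set of primes of which the members of $\Gamma$ are Boolean combinations, so that
$|\Pi|\leq wN$. We construct a random $\mu$ under which each member of $\Pi$ is
almost constant, and then we take the majority values.

\medskip\noindent\emph{Choosing the copies.}
The \emph{core} of a subset of $\Omega$ is the smaller of the set and its
complement, with ties broken arbitrarily. The core of a probabilistic prime is
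the union of the cores of the sets $[B]$, where $B$ ranges over its one or two
arguments. The truth of the prime under $\mu$ depends only on the masses of the
worlds in its core, because complementing an event does not affect independence.

Given an assignment $\alpha$ to all selectors, call a world \emph{active} if it
belongs to a copy selected by $\alpha$. Call a member of $\Pi$ \emph{exposed} if
all worlds in its core are active. Call it \emph{spread} if its core contains
worlds from copies of two units with disjoint windows.

Choose $\alpha$ uniformly at random. A prime with non-empty core is exposed with
probability at most $2^{-m}$, and a spread prime with probability at most
$2^{-2m}$. By Markov's inequality, the probability that more than $kn$ primes
with non-empty core are exposed is at most $wN2^{-m}/(kn)=w/m$. The probability
that some spread prime is exposed is at most $wm^2n2^{-m}$. We fix an $\alpha$
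for which neither happens.

\medskip\noindent\emph{The masses of the active worlds.}
Let $\eta>0$ be a small number, to be chosen below. Giving an inner register
$Y_j$ the \emph{base} $y$ means giving its active world the mass
\[
y+j\eta\quad\text{if $j$ is even},\qquad
\varepsilon-y-j\eta\quad\text{if $j$ is odd}.
\]
Say that an exposed prime \emph{belongs} to a wire $e$ if its core is non-empty
and consists of worlds of inner registers of $e$. Suppose that $P_{\geq s}B$
belongs to $e$ and that the registers in its core all have base $y$. Then
$\mu([B])=\lambda y+\beta+\gamma\eta$ with fixed rational
$\lambda,\beta,\gamma$. If $\lambda\neq0$, we put $(s-\beta)/\lambda$ into
$T_e$. This defines sets $T_e\subseteq\F$ with $\sum_e|T_e|\leq kn$. Let $\val$
be the numerical assignment given by Lemma~\ref{lem:fake}.

For each wire $e=(E\prec E')$ choose transcendental numbers
$y_e,y'_e\in(0,\varepsilon)$ in the same component of $\Real\setminus T_e$. If
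$e$ holds loosely, choose them so that
\[
\val(E)<y_e\qquad\text{and}\qquad y'_e<\val(E').
\]
This is possible because either $\val(E)<\val(E')$, or the closed interval
$[\val(E'),\val(E)]$ avoids $T_e$.

For all small enough $\eta>0$, a prime that belongs to $e$ has the same truth
value for the common base $y_e$ as for the common base $y'_e$. For
$P_{\geq s}B$ this follows from the definition of $T_e$. The truth of
$B\perp B'$ is the vanishing of a polynomial in $y$ and $\eta$ with rational
coefficients. Either this polynomial is zero, or it remains a non-zero
polynomial in $\eta$ when $y_e$ or $y'_e$ is substituted. In the second case the
prime is false for both bases when $\eta$ is small. We fix such an $\eta$. We
take it so small that all masses arising from these bases lie in
$(0,\varepsilon)$, and that $y'_e+2\ell\eta<\val(E')$ whenever $e$ holds
loosely.

For each wire choose $J_e$ independently and uniformly among the $2wm$ integers
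$m,\dots,2\ell-m-1$, and write $J=(J_e)_e$. Give the inner register $Y_j$ of $e$
the base $y_e$ if $j\leq J_e$, and the base $y'_e$ otherwise.

The other units get masses that do not depend on $J$. For a register or a sum
gate, the active world of a letter $X$ gets mass $\val(X)$. For a product gate
whose letters have values $r$ and $r'$, the three active worlds get masses
$r(1-r')$, $(1-r)r'$ and $rr'$. For each event $E$ of these units, $E^\alpha$
then has probability $\val(E)$, and the selected copies of all conditions of
units are true. Every active world has mass in $(0,\varepsilon)$.

\medskip\noindent\emph{The masses of the inactive worlds.}
Fix an inactive world $\omega_0$. Give every other inactive world $\omega$ a
mass $\nu_\omega\in(0,1/(2|\Omega|))$ that does not depend on $J$. Give
$\omega_0$ the remaining mass, which is positive. Call the resulting
distribution $\mu_J$. We claim that the $\nu_\omega$ can be chosen so that the
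truth values of the members of $\Pi$ that are not exposed do not depend on $J$.

Choose the $\nu_\omega$ independently and uniformly. Fewer than half of all
worlds are active, since $m\geq2$. So a prime that is not exposed has an
argument $B$ such that $[B]$ contains some but not all inactive worlds. Either
$[B]$ or its complement omits $\omega_0$. The mass of this set is a non-empty
sum of variables $\nu_\omega$, plus an active part that lies in
$[0,|\Omega|\varepsilon]$.

If the prime is $P_{\geq s}B$, then its truth can depend on $J$ only if this sum
falls into a fixed interval of length $|\Omega|\varepsilon$. This has
probability at most $2|\Omega|^2\varepsilon=1/(2wN)$.

Otherwise the prime says that $B$ and some $B'$ are independent. If $[B']$ is
$\emptyset$ or $\Omega$, it is always true. If not, consider
$\mu_J([B]\cap[B'])-\mu_J([B])\mu_J([B'])$, for fixed $J$, as a polynomial in
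the $\nu_\omega$. If $[B']$ also contains some but not all inactive worlds, this
polynomial has degree two. In the remaining case we may assume, by complementing
$B'$, that $[B']$ is a non-empty set of active worlds. Then the polynomial has
degree one. So, with probability $1$, the prime is false for each of the
finitely many $J$.

The total probability of failure is at most $1/2$. This proves the claim, and we
fix suitable $\nu_\omega$.

\medskip\noindent\emph{Taking the majority.}
Only $J$ is still random. We show that each member of $\Pi$ takes one of its
truth values under $\mu_J$ with probability greater than $1-1/(2w)$. Its value
is constant unless it is exposed and its core contains the active world of an
inner register $Y_j$ of some wire $e$, with $m<j<2\ell-m$. The window of this
register meets only windows of inner registers of $e$. The prime is not spread.
Hence it belongs to $e$, and the indices of the registers in its core differ by
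less than $m$. These registers have a common base unless $J_e$ separates them,
which has probability less than $m/(2wm)$. The two common bases give the same
truth value, as required.

Assign the values $\alpha$ to the selectors. Declare a probabilistic prime true
iff it is true under $\mu_J$ with probability greater than $1/2$. Give the other
primes arbitrary values. For each member of $\Gamma$ there is a $J$ such that
its at most $w$ primes all have their declared values under $\mu_J$. Therefore
our assignment satisfies $\Gamma$.

It remains to show that it satisfies $\Phi^\alpha$, and hence $\lift\Phi$. The
selected copies of the conditions of units, and of the formulas
$P_{\leq a_i}L_i$ and $P_{\geq b_i}R_i$ at the root, hold under every $\mu_J$.
Consider a link of a wire $e$ that holds loosely. Its disjointness statement
always holds. Its other two statements each concern two adjacent units. For two
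inner registers with a common base, the sum of the masses is $\varepsilon-\eta$
in the statement with $P_{<\varepsilon}$, and $\varepsilon+\eta$ in the
statement with $P_{\geq\varepsilon}$. The statements at the two ends of the
chain hold because $\val(E)<y_e$ and $y'_e+2\ell\eta<\val(E')$. So each
statement fails for at most one value of $J_e$, and our assignment makes it
true. Thus the selected copy of every wire that holds loosely is true. Since
$\Excl_{\mathrm{root}}$ is built from wires and conditions by $\land$ and
$\lor$, and holds loosely, its selected copy is true.
\end{proof}

\begin{theorem}[Gap Theorem]
\label{thm:gap}
Assume $\sqrt2\notin\F$. From positive integers $D$, $w$ and $K$ we can compute
a skeleton $t$. From these integers and a polynomial $f$ of format $D$ we can
compute a formula $A$, without terms and without nested probabilistic
operators, such that the following hold.
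\begin{enumerate}[label=(\arabic*)]
\item If $f$ has a zero in $\F^D$, then $A$ has a derivation with tree $t$ from
the axioms of Table~\ref{tab:ax}.
\item Otherwise $A$ is not a tautological consequence of any $K|t|$ formulas of
width at most $w$ that hold at all worlds of all full models.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:poly}, $n$ is bounded by a polynomial in $m$. So for large $m$ we
have $w/m+wm^2n2^{-m}<1$, and the skeleton of Lemma~\ref{lem:short} satisfies
$K|t|\leq m^2n2^m$. We find such an $m\geq2$ by search. Define $\varepsilon$ by
\eqref{eq:param}, compute $\system$ by Lemma~\ref{lem:normal}, and put
$A=\lnot\lift\Phi$. Now apply Lemmas~\ref{lem:short} and~\ref{lem:long}.
\end{proof}

\section{The Satisfiability Problem}

We begin with the lower bounds. In the second of them a derivation is a finite
sequence of formulas. Besides axioms and modus ponens it may use the two
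necessitation rules of $\PPJ$. One infers $P_{\geq1}B$ from $B$. The other
yields $c:B$, ${!c}:c:B$, and so on, for axioms $B$.

\begin{theorem}
\label{thm:lower}
Assume that $\sqrt2\notin\F$ and that $\Ax$ is admissible.
\begin{enumerate}[label=(\arabic*)]
\item From a polynomial $f$ of format $D$ we can compute a formula $t:A$ that is
valid in $\PPJI(\Ax)$ iff $f$ has a zero in $\F^D$. The term $t$ depends only on
$D$.
\item Let $K\geq1$ be an integer. Suppose that some algorithm accepts $(A,r)$
whenever $A$ has a derivation with at most $r$ lines, and rejects whenever $A$
has none with at most $Kr$ lines. Then $\HTP(\F)$ is decidable.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1) put $K=1$. Let $w\geq4$ bound the width of $\Ax$, and apply
Theorem~\ref{thm:gap} with $D$, $w$ and $2K$. If $f$ has a zero, then $A$ has a
derivation with tree $t$, and so one with at most $2|t|$ lines.

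Suppose that $f$ has no zero but $A$ has a derivation with at most $2K|t|$
lines. All lines are valid. Let $\Gamma$ consist of the lines that are
probabilistic axioms of Table~\ref{tab:ax}, members of $\Ax$, or conclusions
$P_{\geq1}B$ of necessitation. By Theorem~\ref{thm:gap} some assignment to the
primes satisfies $\Gamma$ and falsifies $A$. We may let it make all primes of
the form $t':B$ true, since this affects neither $\Gamma$ nor $A$. It then
satisfies $\ax{P}$, $\ax{J}$ and the conclusions of the other necessitation
rule. So it satisfies every line, a contradiction.

Now (1) follows from Lemma~\ref{lem:skeleton}, and (2) follows by taking
$r=2|t|$.
\end{proof}

For the upper bound we follow the method of \cite{kuz00,kok17}. A \emph{schema}
is built like a formula, using metavariables for formulas, terms and thresholds.
It comes with a side condition on the thresholds, which is an existential
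formula of ordered fields. Any numerical constants in it are rational. The
schemata of Table~\ref{tab:ax} have this form. For example, $P_{\leq r}A$ is
$P_{\geq r'}\lnot A$ with the condition $r+r'=1$. We call $\Ax$ \emph{finitely
schematic} if it consists of the instances of finitely many schemata.

\begin{theorem}
\label{thm:upper}
Let $\Ax$ be finitely schematic.
\begin{enumerate}[label=(\arabic*)]
\item Satisfiability in $\PPJI(\Ax)$ is decidable with an oracle for the
existential sentences, with parameters, of the ordered field $\F$.
\item If $\F$ is the field of real algebraic numbers, then satisfiability of
formulas with rational thresholds, written in binary, is $\pspace$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
For a finite set $\Delta$ of formulas $t':B'$, let $\evid_\Delta$ be the least
evidence function that makes them true. A witness for $B\in\evid_\Delta(t)$
decomposes $t$ along applications. Wherever it stops, it uses a member of
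$\Delta$ or clause (2) of Definition~\ref{def:evid}. A \emph{pattern} records
where it stops and which member of $\Delta$ or which schema it uses there. There
are finitely many patterns, each of polynomial size.

Given a pattern, take a formula metavariable for each node and a fresh copy of
each schema used. The requirements on the witness become a many-sorted
unification problem, in which thresholds are variables or constants. It can be
solved in polynomial time \cite{pw78}. If there is a most general unifier, it
identifies some threshold variables with each other or with constants. The
pattern comes from a witness iff the side conditions, after these
identifications, have a common solution with thresholds in $\F\cap[0,1]$. This
is a question for the oracle. So we can decide whether $B\in\evid_\Delta(t)$.

Write the input $A$ as a Boolean combination of $r$ primes. Let $B_1,\dots,B_q$
be the arguments of the probabilistic ones, and call the conjunctions
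$\pm B_1\land\dots\land\pm B_q$ \emph{atoms}. Then $A$ is satisfiable iff some
assignment to the $r$ primes makes $A$ true and meets two requirements.
\begin{enumerate}[label=(\roman*)]
\item If $\Delta$ is the set of true primes of the form $t':B'$, then
$B\notin\evid_\Delta(t)$ for each false prime $t:B$.
\item If $q>0$, then some real probability distribution on the satisfiable atoms
gives the probabilistic primes their assigned values.
\end{enumerate}
A world that satisfies $A$ clearly provides such an assignment. Conversely, take
the disjoint union of models of the satisfiable atoms. Add a world with the
assigned letters, the evidence function $\evid_\Delta$, and the distribution of
(ii), placed on one world for each atom. If $q=0$, any measure will do.

Atoms have smaller nesting depth than $A$, so we can test them recursively.
Requirement (ii) is then an existential sentence about $\Real$ with parameters
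in $\F$, and quantifier elimination decides it. This proves (1).

For (2), note that (ii) depends only on the probabilities of the $B_i$ and of
the conjunctions $B_i\land B_j$ for the primes $B_i\perp B_j$. These are at most
$3r$ linear forms in the distribution. By Carath\'eodory's theorem, $3r+1$ atoms
of positive probability suffice. We run through all assignments, all such small
sets of atoms and all patterns, reusing space. Each recursive call concerns a
conjunction of signed subformulas of the input, and the recursion has linear
depth. The sentences in (i) and (ii) have polynomial size and rational
coefficients. An existential sentence holds in the real algebraic numbers iff it
holds in $\Real$, and this can be decided in polynomial space \cite{can88}.
Hardness holds already for formulas without terms and without $\perp$
\cite{kok17}, whose satisfiability does not depend on $\F$ or $\Ax$.
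\end{proof}

For formulas without terms the algorithm never calls the oracle. So over $\Rat$
the logic is decidable if either justifications or independence are removed. For
their combination we obtain our main result.

\begin{theorem}
\label{thm:main}
Let $\F=\Rat$, and let $\Ax$ be admissible and finitely schematic, for instance
empty. Then the satisfiability problem for $\PPJI(\Ax)$ is Turing equivalent to
$\HTP(\Rat)$.
\end{theorem}

\begin{proof}
One reduction is Theorem~\ref{thm:lower}(1). For the other we use
Theorem~\ref{thm:upper}(1). A rational number is non-negative iff it is a sum of
four squares, and non-zero iff it has an inverse. Conjunctions and disjunctions
of equations can be expressed by sums of squares and by products. So the
existential theory of the ordered field $\Rat$ reduces to $\HTP(\Rat)$.
\end{proof}

Finally we apply three results from number theory. Denef \cite{den78} proved
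that solvability of polynomial equations with coefficients in $\Int[T]$ is
undecidable over the rational function field $\Rat(T)$. The preprint
\cite{oai26} proves that $\HTP(\Rat)$ is undecidable. The preprint \cite{bb26}
proves that $\Int$ is Diophantine over $\Rat$, that is, a projection of the set
of rational solutions of a finite system of polynomial equations. None of the
preceding proofs uses these results.

\begin{theorem}
Let $\Ax$ be admissible. For $\F=\Rat(\pi)$ the satisfiability problem for
$\PPJI(\Ax)$ is undecidable. By the result of \cite{oai26}, the same holds for
$\F=\Rat$. By the result of \cite{bb26}, for $\F=\Rat$ there is a single term
$t$ such that every recursively enumerable set many-one reduces to
$\{A\mid t:A\text{ is valid}\}$.
\end{theorem}

\begin{proof}
Since $\pi$ is computable and transcendental, $\Rat(\pi)$ is a computable
ordered field that is isomorphic to $\Rat(T)$ as a field. It does not contain
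$\sqrt2$. So the first two claims follow from Theorem~\ref{thm:lower}(1).

For the third, fix a complete recursively enumerable set. It is Diophantine over
$\Int$ by the Davis--Putnam--Robinson--Matiyasevich theorem \cite{mat93}, and
hence over $\Rat$ by \cite{bb26}. So there is a polynomial $f$ such that a
number $j$ lies in the set iff $f(j,z_1,z_2,\dots)$ has a rational zero. These
polynomials have a common format $D$, and Theorem~\ref{thm:lower}(1) gives the
same term $t$ for all of them.
\end{proof}

\end{document}
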